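# When Working More Backfires: Sharp Rates for Local Updates with Nonexpansive Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized local stochastic approximation (DLSA), each agent takes $H$ steps of size $\alpha$ between gossip rounds. Suppose that no agent's mean operator expands distances and that their average is a $\beta$-contraction. Can more local work slow convergence down? We show that it can, exponentially, even without noise and with a common fixed point. Under exact averaging, with at least three agents and $\beta\ge2/3$, the worst contraction factor over all norms is exactly $1-(1-\beta)H\alpha(1-\alpha)^{H-1}$. For gossip we prove a rate that holds for every norm, stepsize, $H$ and connected network. It is sharp up to absolute constants on cycles, tori and hypercubes when $\alpha H\le1$ and $\beta$ is close to one. On a path of $m$ agents, four projections of the plane with the maximum norm already force $\exp(\Omega(m\sqrt{\alpha H}))$ rounds. We also characterize the norms in which the number of rounds stays bounded as $H$ grows. In every other norm it can grow exponentially.

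## 1 Introduction

In decentralized stochastic approximation (SA), $m$ agents on a graph seek the solution of

$$x^\star=\bar F(x^\star),\qquad \bar F=\frac1m\sum_{i=1}^m\bar F_i, \tag{1}$$

where agent $i$ has access only to $\bar F_i$. Cao, Sun and Xu [1] study DLSA, which alternates $H$ local steps with gossip. They assume that $\bar F$ is a $\beta$-contraction in an arbitrary norm, and they do not ask the individual $\bar F_i$ to contract. Write $\kappa=1-\beta$. Their conditions [1, (115)–(116)] require $\alpha H\lesssim\kappa$ and a mixing factor $\rho\lesssim m^{-1/2}$. Within this range, the rate per round improves in proportion to $\alpha H$ and the error ball is polynomial in $H$.

Both examples that motivate their assumptions have an extra property. The coordinate projections of [1, Remark 1] and the Q-learning operators of [1, (133)] are *nonexpansive*. When such operators share a fixed point, a local step never moves an agent away from it. One might therefore expect that the restriction on $\alpha H$ can be dropped, and that extra work is at worst wasted.

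We ask whether this is true. It holds in $\ell_p$ for $1<p<\infty$, and it fails in $\ell_\infty$. In a general norm, an update is guaranteed to help only if the network mixes both before and after it, with no other update intervening. More work makes such isolated updates rarer.

**Table 1:** Rounds needed to halve the error. The quantities $b$ and $\omega$ are defined in (3) and (4). The first row also allows expansive local operators and gives finite-time bounds under sampling.

| Setting | Range | Rounds |
|---|---|---|
| Any norm [1] | $\alpha H\lesssim\kappa$, $\rho\lesssim m^{-1/2}$ | $\widetilde O(1/(\kappa\alpha H))$ |
| Any norm, any network | all $\alpha,H$ | at most $9/(\kappa b\omega^2)$ |
| Worst norm, exact averaging | $m\ge3$, $\kappa\le\frac13$ | $\Theta(1/(\kappa b))$ |
| Worst norm; cycle, torus, hypercube | $\alpha H\le1$, $\kappa\le\frac1{4m}$ | $\Theta(1/(\kappa\alpha H\omega^2))$ |
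| $\ell_\infty$ in the plane, path | $\kappa=\frac14$ | $\Omega(\exp(\frac m4\max\{\alpha H,\sqrt{\alpha H}\}))$ |
| $\ell_p$, $1<p<\infty$, any network | $\alpha\le\frac12$ | $O_p\big(\log m/(\kappa\min\{\alpha H,1-\rho\})\big)$ |

**Contributions**

- We prove linear convergence in every norm with no smallness condition on $\alpha H$ or $\rho$. For nonexpansive agents, the best guaranteed number of rounds improves from order $\kappa^{-2}$ to order $\kappa^{-1}$.
- We give matching lower bounds. On the networks where they are sharp, the best choice of $\alpha H$ is the reciprocal of the network's mixing time.
- We characterize the norms in which local work is harmless.
- We show that, without a common fixed point, the limiting error can be exponentially large.

## 2 Related works

Finite-time analyses of local SA in a general norm usually assume that every local mean operator contracts [3, 4]. Contraction of the average alone is treated in [2], for the Euclidean norm and $H=1$, and in [1]. Both restrict the stepsize. Woo, Joshi and Chi [5] allow federated Q-learning agents that cover the state–action space only jointly, and their proof uses the structure of discounted Bellman operators.

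In Hilbert space, Malinovsky et al. [6] analyze local steps of averaged operators with a server, and Bauschke, Noll and Phan [7] obtain linear rates from regularity assumptions. The case $p=2$ of our Theorem 4 is in this tradition, and that theorem serves mainly as a contrast to the lower bounds. Fullmer and Morse [8] prove asymptotic convergence of gossip combined with paracontractions.

Geometry is known to matter for related iterations. Bruck [9] uses strict convexity to identify the fixed points of an average of nonexpansive maps. Badea and Lyubich [10] treat averaged products of linear projections in uniformly convex or uniformly smooth spaces. Theorem 3 gives a necessary and sufficient condition for our problem. We know of no earlier sharp rates for unrestricted $\alpha H$ in a general norm when only the average contracts.

We borrow three tools: the reading of Krasnosel'skii–Mann iterates through Bernoulli trials [11], Doeblin minorization in the form of separation distance [12], and the Mazur map as used for spectral gaps in $\ell_p$ [13].

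## 3 Problem settings

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $m\ge2$, and let $\beta=1-\kappa\in(0,1)$.

**Assumption 1 (Operator).**

(i) Each $\bar F_i:\mathbb R^d\to\mathbb R^d$ is nonexpansive.

(ii) The average $\bar F$ is a $\beta$-contraction, with fixed point $x^\star$.

(iii) $\bar F_i(x^\star)=x^\star$ for every $i$.

**Remark 1.** Viewed as noiseless sampled operators, such maps satisfy [1, Assumption 1] with $L=2$. Our lower bounds therefore apply to the model of [1]. Section 4.2 removes (iii) and restores sampling.

**Assumption 2 (Network).** The matrix $W=(w_{ij})$ is symmetric, nonnegative and stochastic. Its diagonal is positive and its support graph is connected.

**Notations.** Let $J=\mathbf 1\mathbf 1^\top/m$ and $\rho=\|W-J\|_2$. Matrices act on tuples $X=(x_1,\dots,x_m)$ through the agent index. Except in Proposition 1(ii), we translate so that $x^\star=0$. We write $T_i=\bar F_i$ and $\bar T=\bar F$. The error after $k$ rounds is $E_k=\max_i\|x_i^k-x^\star\|$.

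## 4 Algorithm

For $\alpha\in(0,1)$ and $H\ge1$, a round of DLSA with the mean operators is

$$x_i^{k+1}=\sum_jw_{ij}S_j(x_j^k),\qquad S_j=\big((1-\alpha)I+\alpha T_j\big)^H. \tag{2}$$

Think of each local step as applying $T_j$ with probability $\alpha$. The probabilities that a round contains no application, at least one, and exactly one are

$$q=(1-\alpha)^H,\qquad a=1-q,\qquad b=H\alpha(1-\alpha)^{H-1}. \tag{3}$$

The network enters through

$$c_s=aq^{s-1},\qquad \omega_s=m\min_{i,j}(W^s)_{ij},\qquad \omega=\sum_{s\ge1}c_s\omega_s,\qquad G=\sum_{s\ge1}c_sW^s. \tag{4}$$

The number $1-\omega_s$ is the separation distance after $s$ steps, and $\omega_s$ is nondecreasing. Thus $\omega\in(0,1]$ is the probability that the network mixes between two consecutive rounds that contain applications. The mixing time is $t_{\rm sep}=\min\{s:\omega_s\ge\frac12\}$.

Under Assumption 1, $E_k$ is nonincreasing. Let $K_{\|\cdot\|}$ be the least $k$ such that $E_k\le E_0/2$ for all operators satisfying Assumption 1 and all starting points. Let $K^\star$ be its supremum over all dimensions and norms. Both depend on $W,\alpha,H,\beta$.

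### 4.1 Main Results

**Theorem 1 (Convergence for every amount of local work).** *Under Assumptions 1 and 2,*

$$E_k\le3\Big(1-\frac{\kappa b\omega^2}4\Big)^kE_0,\qquad\text{and hence}\qquad K^\star\le\frac9{\kappa b\omega^2}.$$

*If $W=J$ and the agents start at a common point, then $E_k\le(1-\kappa b)^kE_0$.*

For the lower bound, when $\kappa\le\frac18$, take in each row of $G$ the $\lceil4\kappa m\rceil$-th smallest off-diagonal entry. Let $h$ be the largest of these $m$ numbers, and put $\hat\omega=mh$.

**Theorem 2 (Lower bounds).** *Let $W$ satisfy Assumption 2 with $m\ge3$.*

*(i) If $\kappa\le\frac13$, then $K^\star\ge1/(10\kappa b)$. The instance is linear on $\ell_1^{2m}$, and for $W=J$ it has $E_k=(1-\kappa b)^kE_0$ for all $\alpha,H,k$.*

*(ii) If $\kappa\le\frac18$, then $K^\star\ge1/(48\kappa a\hat\omega^2)$.*

*In both instances the agents start at a common point.*

Under exact averaging, the worst contraction factor is therefore exactly $1-\kappa b$. For small $\alpha$ we have $b\approx\alpha He^{-\alpha H}$. Local work helps until $\alpha H=1$ and hurts exponentially afterwards.

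Call $W$ *antipodal* if every $i$ has a partner $i'\ne i$ such that $(W^s)_{ii'}$ is a smallest entry of $W^s$ for all $s\ge1$. Lazy walks on cycles, tori and hypercubes are antipodal (Appendix C).

**Corollary 1 (Sharpness and tuning).** *Let $m\ge3$ and $\kappa\le1/(4m)$. All constants below are absolute.*

*(i) If $W$ is antipodal and $\alpha H\le1$, then $K^\star=\Theta(1/(\kappa\alpha H\omega^2))$.*

*(ii) The choice $\alpha H=1/(2t_{\rm sep})$ gives $K^\star=O(t_{\rm sep}/\kappa)$, for every $W$ and in fact for every $\kappa$. If $W$ is antipodal, every choice of $\alpha$ and $H$ has $K^\star=\Omega(t_{\rm sep}/\kappa)$.*

*(iii) For every $W\succeq0$, $\alpha\le\frac12$ and $H$, we have $K^\star=\Omega((\kappa b\omega^2)^{-1/17})$. Theorem 1 is thus sharp up to a fixed power on all these networks.*

Theorem 1 also covers FastMix. A filter within $1/(2m)$ of $J$ in spectral norm has entries at least $1/(2m)$, so it satisfies Assumption 2 with $\omega\ge\frac12$. Taking $\alpha H=\frac12$ then gives $O(\log m/(\kappa\sqrt{1-\rho}))$ gossip steps per halving. By Theorem 2(i), even exact averaging does not remove the factor $1/b$.

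**The effect of the norm.** The *contact graph* of a norm is the bipartite graph joining a unit vector $u$ to a unit functional $\ell$ when $\ell(u)=1$. Call the norm *anchored* if every connected component contains a vector adjacent to all its functionals, and a functional adjacent to all its vectors.

Strictly convex norms and smooth norms are anchored, because their components are stars. A polyhedral norm with $d\ge2$ is not anchored, because its contact graph is connected and contains both $u$ and $-u$.

**Theorem 3 (Dichotomy).** *Fix a norm on $\mathbb R^d$.*

*(i) If it is anchored, then $\sup_HK_{\|\cdot\|}<\infty$ for all $W,\alpha,\beta$.*

*(ii) Otherwise there are a path network and $\beta<1$ such that $K_{\|\cdot\|}\ge\frac14(1-\alpha)^{-H}$ for all $\alpha,H$.*

**Theorem 4 (The norms $\ell_p$).** *Let $\|\cdot\|=\|\cdot\|_p$ with $1<p<\infty$, and let $\alpha\le\frac12$. Under Assumptions 1 and 2, there is $c>0$ depending only on $p$ such that*

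$$\sum_i\|x_i^{k+1}\|^p\le\big(1+c\,\kappa\min\{\alpha H,1-\rho\}\big)^{-k}\sum_i\|x_i^0\|^p.$$

### 4.2 Application to Heterogeneous and Sampled Operators

**Corollary 2.** *Drop Assumption 1(iii), and put $\Delta=\max_i\|\bar F_i(x^\star)-x^\star\|$. Then (2) satisfies*

$$\limsup_kE_k\le3\alpha H\,K_{\|\cdot\|}\,\Delta.$$

*Suppose also that the operators are sampled as in [1, Section 3], from finite ergodic Markov chains. If $H\to\infty$ with $\alpha H$ and the instance fixed, then sampled DLSA satisfies $\limsup_k\mathbb E[E_k]\le3\alpha HK_{\|\cdot\|}\Delta+o(1)$.*

This applies to the decentralized Q-learning of [1] for every value of $\alpha H$. We do not claim that the lower bounds hold for discounted Q-learning, whose operators have more structure.

### 4.3 Analysis sketch

The contraction of $\bar T$ can be used only when all agents evaluate their operators at the same point and the results are averaged with equal weights. For nonlinear maps, we split each iterate into a part shared by all agents and a remainder. Contraction handles the shared part and nonexpansiveness handles the remainder.

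The local phase contributes the factor $b$. Sharing the input costs one factor $\omega$, and averaging the output costs another. The lower bounds use operators that lose almost no mass outside these events.

## 5 Examples

The slowdown already occurs in the plane with the $\ell_1$ norm, which is isometric to the plane with the $\ell_\infty$ norm. Put $m=4n$ agents on a path with Metropolis weights $w_{i,i\pm1}=\frac13$, as in the experiments of [1]. Give the four quarters, from left to right, the norm-one projections

$$P_j(x)=(x_1,0),\qquad(x_1+x_2,0),\qquad(0,x_1+x_2),\qquad(0,x_2).$$

The outer two are, up to translation, the operators of [1, Remark 1]. The average of all four has norm $\frac34$. Let $u_j=(1,0)$ on the left half and $u_j=(0,1)$ on the right half. Define $\mu>0$ by $(1+2\cosh\mu)/3=1/q$.

**Proposition 1.** *We have $\mu\ge\max\{\alpha H,\sqrt{\alpha H}\}$.*

*(i) Let $\bar F_j=P_j$. Starting from $x_j^0=u_j$, or from the common point $(1,1)$, every agent has $\|x_j^k\|_1\ge1-2ke^{-\mu m/4}$.*

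*(ii) Let $\bar F_j(x)=P_j(x)+u_j$, so that $x^\star=(2,2)$ and $\Delta=5$. Then every agent converges to a point at distance at least $\frac14e^{\mu m/4}-5$ from $x^\star$.*

For $m=40$ and $\alpha H=1$ we have $\mu>1.9$, so the limiting error in (ii) exceeds $4\cdot10^7$.

The quantity $\omega$ is explicit on standard networks. For the lazy walk on an even cycle,

$$\omega=\frac{m\sqrt a}{q\,\sinh(m\operatorname{artanh}\sqrt a)}. \tag{5}$$

By Corollary 1, the worst-case cost is smallest at $\alpha H\asymp m^{-2}$, and it then grows exponentially in $m\sqrt{\alpha H}$.

## 6 Conclusion

Nonexpansive agents with a contractive average and a common fixed point always converge under DLSA. In a general norm, however, too much local work makes convergence exponentially slow, and heterogeneity can then make the error exponentially large. The contact graph determines exactly which norms are affected.

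Our bounds match up to constants for exact averaging, and on antipodal networks in the stated range. Corollary 1(iii) extends the match to other networks only up to a power. The treatment of Markovian sampling is asymptotic in $H$, and a sharp finite-time version remains open.

## References

[1] T. Cao, H. Sun, Y. Xu. Talk less, work more: Communication-efficient decentralized stochastic approximation. *NeurIPS*, 2026.

[2] S. Zeng, T. T. Doan, J. Romberg. Finite-time convergence rates of decentralized stochastic approximation with applications in multi-agent and multi-task learning. *IEEE Trans. Automat. Control* 68, 2023.

[3] P. Wang, N. Zheng. Finite-time convergence rates of decentralized Markovian stochastic approximation. *IJCAI*, 2024.

[4] S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated stochastic approximation under Markov noise and heterogeneity. arXiv:2206.10185.

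[5] J. Woo, G. Joshi, Y. Chi. The blessing of heterogeneity in federated Q-learning. *ICML*, 2023.

[6] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. *ICML*, 2020.

[7] H. H. Bauschke, D. Noll, H. M. Phan. Linear and strong convergence of algorithms involving averaged nonexpansive operators. *J. Math. Anal. Appl.* 421, 2015.

[8] D. Fullmer, A. S. Morse. A distributed algorithm for computing a common fixed point of a finite family of paracontractions. *IEEE Trans. Automat. Control* 63, 2018.

[9] R. E. Bruck. Properties of fixed-point sets of nonexpansive mappings in Banach spaces. *Trans. Amer. Math. Soc.* 179, 1973.

[10] C. Badea, Yu. I. Lyubich. Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces. *Studia Math.* 201, 2010.

[11] R. Cominetti, J. A. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.

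[12] D. Aldous, P. Diaconis. Strong uniform times and finite random walks. *Adv. Appl. Math.* 8, 1987.

[13] J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.* 102, 1997.

## A Detailed Analysis of DLSA

### A.1 The local phase

**Lemma 1.** *Under Assumption 1, $S_i=qI+aU_i$, where $U_i$ is nonexpansive, $U_i(0)=0$, and $U_i(x)$ is a convex combination of values of $T_i$. Moreover,*

$$\Big\|\frac1m\sum_iU_i(x)\Big\|\le\Big(1-\frac{\kappa b}a\Big)\|x\|.$$

*Proof.* Let $z_i^s$ be the $s$-th local iterate from $x$. It is a nonexpansive function of $x$ that fixes $0$, and

$$z_i^s=(1-\alpha)^sx+\sum_{r<s}\alpha(1-\alpha)^{s-1-r}T_i(z_i^r).$$

Taking $s=H$ defines $U_i$ and gives its first three properties. The same identity shows that $\|z_i^s-(1-\alpha)^sx\|\le(1-(1-\alpha)^s)\|x\|$. Comparing every agent with the common point $(1-\alpha)^sx$ gives

$$\Big\|\frac1m\sum_iT_i(z_i^s)\Big\|\le\beta(1-\alpha)^s\|x\|+(1-(1-\alpha)^s)\|x\|=(1-\kappa(1-\alpha)^s)\|x\|.$$

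Multiply by $\alpha(1-\alpha)^{H-1-s}$ and sum over $s<H$. The right side becomes $(a-\kappa b)\|x\|$. ∎

With $V^k=(U_i(x_i^k))_i$, unrolling (2) gives

$$X^k=q^kW^kX^0+\sum_{s=1}^kc_sW^sV^{k-s}. \tag{6}$$

### A.2 Proof of Theorem 1

The claim for $W=J$ is immediate from Lemma 1. For the general claim, the case $E_0=0$ is trivial, so measure all norms in units of $E_0$. Set

$$\kappa'=\frac{\kappa b}{2a}\le\frac12,\qquad\epsilon=\frac{\kappa'\omega}2\le\frac14,\qquad\lambda=1-a\epsilon\omega=1-\frac{\kappa b\omega^2}4.$$

Let $\bar v^k$ be the average of the entries of $V^k$. Define the shared part and the remainder by

$$y^k=\sum_{s=1}^kc_s\omega_s\bar v^{k-s},\qquad\delta_k=\max_i\|x_i^k-y^k\|.$$

Put $A_k=\|y^k\|+\delta_k$ and $B_k=(1-\kappa')\|y^k\|+\delta_k$. Then $\|U_i(x_i^k)\|\le E_k\le A_k$. Comparing $U_i(x_i^k)$ with $U_i(y^k)$ and using Lemma 1 gives $\|\bar v^k\|\le B_k$.

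The matrix $W^s-\omega_sJ$ is nonnegative with row sums $1-\omega_s$. Hence (6) yields

$$\|y^k\|\le\sum_{s=1}^kc_s\omega_sB_{k-s},\qquad\delta_k\le q^k+\sum_{s=1}^kc_s(1-\omega_s)A_{k-s}.$$

Set $A_l=B_l=2$ for $l<0$. Since $q^k=\sum_{s>k}c_s$ and $\kappa'\le\frac12$, for all $k\ge0$ we obtain

$$A_k\le\sum_{s\ge1}c_s\big[\omega_sB_{k-s}+(1-\omega_s)A_{k-s}\big],$$

$$B_k\le\sum_{s\ge1}c_s\big[(1-\kappa')\omega_sB_{k-s}+(1-\omega_s)A_{k-s}\big].$$

We prove by induction that $A_k\le3\lambda^k$ and $B_k\le3(1-\epsilon)\lambda^k$. Both hold for $k<0$. Let

$$C=\sum_{s\ge1}c_s\lambda^{-s}=\frac a{\lambda-q}=\frac1{1-\epsilon\omega}.$$

The sequences $\omega_s$ and $\lambda^{-s}$ are nondecreasing, so Chebyshev's sum inequality gives $\sum_sc_s\omega_s\lambda^{-s}\ge\omega C$. The induction hypothesis now implies

$$A_k\le3\lambda^kC(1-\epsilon\omega)=3\lambda^k,$$

$$B_k\le3\lambda^kC\big(1-\epsilon\omega-\kappa'(1-\epsilon)\omega\big)\le3\lambda^k\big(1-2\epsilon(1-\epsilon)\big)\le3(1-\epsilon)\lambda^k.$$

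Finally, $3\lambda^k\le\frac12$ once $k\ge4\ln6/(\kappa b\omega^2)$, and $4\ln6+1<9$. ∎

### A.3 Proof of Theorem 2

Both constructions use $\mathbb R^{2m}$ with basis $e_1,\dots,e_m,f_1,\dots,f_m$. Let $\bar e=\frac1m\sum e_i$ and $\bar f=\frac1m\sum f_i$. All agents start at $\bar e$.

**Part (i).** Let $r=\lfloor m/3\rfloor$ and $\theta=\kappa m/(2r)\le5\kappa/2\le1$. With indices modulo $m$, put $\sigma_{i,i\pm l}=\pm1$ for $1\le l\le r$, and $\sigma_{ij}=0$ otherwise. Define linear maps on $\ell_1^{2m}$ by

$$T_je_i=(1-\theta|\sigma_{ij}|)e_j+\theta\sigma_{ij}f_i,\qquad T_jf_i=\sigma_{ij}e_j.$$

They are nonexpansive. Since $\sum_j\sigma_{ij}=0$, we have $\|\bar Te_i\|_1=1-\kappa$. Also $\|\bar Tf_i\|_1=2r/m\le\frac23\le\beta$. Thus Assumption 1 holds.

Because $\sigma_{jj}=0$, we have $T_j^le_i=e_j$ for all $l\ge2$. The binomial theorem gives

$$S_je_i=qe_i+ae_j+b\theta\big(\sigma_{ij}f_i-|\sigma_{ij}|e_j\big). \tag{7}$$

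Averaging over $i$ and $j$ yields $\frac1m\sum_jS_j\bar e=(1-\kappa b)\bar e$. This proves the claim for $W=J$.

For general $W$, compare with the iteration that omits the last term of (7). Its iterates stay in the convex hull of the $e_i$, so they have norm one. On that set the omitted term has norm at most $2b\theta\le5\kappa b$. Rounds are nonexpansive, so $E_k\ge1-5k\kappa b$.

**Part (ii): the operators.** For each $i$, let $N(i)$ consist of $\lceil4\kappa m\rceil$ indices $j\ne i$ with $G_{ij}\le h$. Put $\theta_{ij}=2\kappa m/|N(i)|$ for $j\in N(i)$, and $\theta_{ij}=0$ otherwise. Then

$$0\le\theta_{ij}\le\tfrac12,\qquad\sum_j\theta_{ij}=2\kappa m.$$

Use the norm whose unit ball is the absolutely convex hull of the $e_i$, the $f_i$ and $\bar f/(1-2\kappa)$. It satisfies $(1-2\kappa)\|x\|_1\le\|x\|\le\|x\|_1$. For $x=\sum_i(u_ie_i+v_if_i)$, define

$$\gamma_{ij}(t)=\min\{t_+,h\}f_j+(1-\theta_{ij})(t-h)_+e_j,$$

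$$T_j(x)=\sum_i\big[\gamma_{ij}(u_i)+(1-\theta_{ji})\gamma_{ij}(v_i)\big].$$

These maps are continuous and piecewise linear, and they fix $0$. To bound their Lipschitz constants, it suffices to test their Jacobians on the generators of the unit ball.

The derivative $\gamma_{ij}'(t)$ is $0$, $f_j$ or $(1-\theta_{ij})e_j$, and which case occurs depends only on $t$. Hence $\|\partial_{e_i}T_j\|\le1$ and $\|\partial_{f_i}T_j\|\le1-\theta_{ji}$. Averaging the latter over $i$ gives $\|\partial_{\bar f}T_j\|\le1-2\kappa$. So $T_j$ is nonexpansive.

For any weights $\xi_j\in[\frac12,1]$ with mean $\bar\xi$, we claim that

$$\Big\|\frac1m\sum_j\xi_j\gamma_{ij}'(t)\Big\|\le\bar\xi-\kappa. \tag{8}$$

This is clear for $t<0$. For $0<t<h$, write the vector as $\frac12\bar f+\frac1m\sum_j(\xi_j-\frac12)f_j$ and use $\|\bar f\|\le1-2\kappa$. For $t>h$, use $\frac1m\sum_j\xi_j\theta_{ij}\ge\kappa$.

Applying (8) with $\xi_j=1$ and with $\xi_j=1-\theta_{ji}$ gives

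$$\|\partial_{e_i}\bar T\|\le1-\kappa,\qquad\|\partial_{f_i}\bar T\|\le1-\kappa-\frac1m\sum_j\theta_{ji}.$$

Averaging the second bound over $i$ gives $\|\partial_{\bar f}\bar T\|\le1-3\kappa\le\beta(1-2\kappa)$. So $\bar T$ is a $\beta$-contraction.

**Part (ii): the trajectory.** Call the sum of the coordinates of a vector its *mass*. All iterates are nonnegative and have mass at most one. Every value of $T_i$, and hence of $U_i$, lies in the span of $e_i,f_i$ and has $f_i$-coordinate at most $2mh$. By (6), the coordinates of $x_j^k$ satisfy

$$u_i\le\frac{q^k}m+G_{ij},\qquad v_i\le\min\{1,2mh\}\,G_{ij}.$$

After $s$ local steps at agent $j$, the coordinates with $i\ne j$ have been multiplied by $(1-\alpha)^s$. If $\theta_{ij}>0$ or $\theta_{ji}>0$, then $i\ne j$ and $G_{ij}\le h$, so in particular $v_i\le h$. The mass destroyed by $T_j$ at the $s$-th local iterate is therefore at most

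$$(1-\alpha)^s\sum_i\big[\theta_{ij}(u_i-h)_++\theta_{ji}v_i\big]\le(1-\alpha)^s\Big[\frac{q^k}m\sum_i\theta_{ij}+4\kappa m^2h^2\Big].$$

Multiply by $\alpha$, sum over $s<H$, and average over $j$. The network average loses mass at most $a(2\kappa q^k+4\kappa\hat\omega^2)$ in round $k$, since gossip preserves it. Summing over rounds and using $\kappa\le\frac18$,

$$E_k\ge(1-2\kappa)\big(1-2\kappa-4k\kappa a\hat\omega^2\big)_+\ge\tfrac34\big(\tfrac34-4k\kappa a\hat\omega^2\big).$$

As $E_0\le1$, halving the error requires $4k\kappa a\hat\omega^2\ge\frac1{12}$. ∎

### A.4 Proof of Corollary 1

Here $\lceil4\kappa m\rceil=1$, so $h=\max_i\min_{j\ne i}G_{ij}$. For antipodal $W$ this gives $\hat\omega=\omega$.

(i) If $\alpha H\le1$, then $\alpha H/e\le b\le a\le\alpha H$. Combine Theorems 1 and 2(ii).

(ii) Write $t=t_{\rm sep}$. If $\alpha H=1/(2t)$, then $b\ge1/(4t)$ and $\omega\ge q^{t-1}/2\ge\frac14$, so Theorem 1 applies.

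For the converse, multiplying the decompositions $W^s=\omega_sJ+(W^s-\omega_sJ)$ shows that $1-\omega_s$ is submultiplicative. For $s<t$,

$$\tfrac12<1-\omega_{t-1}\le(1-\omega_s)^{\lfloor(t-1)/s\rfloor}\le e^{-\omega_st/(2s)}.$$

Thus $\omega_s\le2s/t$, which also holds trivially for $s\ge t$. It follows that $\omega\le2/(at)$ and $a\omega^2\le2/t$. Apply Theorem 2(ii).

(iii) Choose $i$ with $G_{ij}\ge h$ for all $j\ne i$, and the least $n\ge1$ with $q^n\le h/2$. For each $j$, the walk with kernel $W$ goes from $i$ to $j$ within $n$ steps with probability at least $h-q^n\ge h/2$. The same holds from $j$ to $i$.

Since $W\succeq0$, all diagonal entries of all powers of $W$ are at least $1/m$. The strong Markov property gives $\omega_{2n}\ge h^2/4$. Hence $\omega\ge q^{2n-1}\omega_{2n}\ge qh^4/16$, and

$$\frac1{\kappa b\omega^2}\le\frac{256\,m^8}{\kappa b\,q^2\,\hat\omega^8}.$$

We have $m\le1/\kappa$ and $b\le2q\ln(1/q)\le2\sqrt q$. By Theorem 2, each of $m$, $1/(\kappa b)$, $q^{-1/2}$ and $\hat\omega^{-2}$ is $O(K^\star)$. The right side is therefore $O((K^\star)^{8+1+4+4})$. ∎

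### A.5 Proof of Theorem 3

(i) Consider one gossip step followed by one local step: $X=WZ$ and $x_i'=(1-\alpha)x_i+\alpha T_i(x_i)$. Then

$$\sum_i\|x_i'\|^2\le\sum_i\|x_i\|^2\le\sum_i\Big(\sum_jw_{ij}\|z_j\|\Big)^2\le\sum_j\|z_j\|^2. \tag{9}$$

Later local steps do not increase any norm. It suffices to show that the ratio of the two ends of (9) is at most some $\lambda<1$, uniformly over operators and $Z\ne0$. This statement does not involve $H$.

Assumption 1 is preserved by the rescaling $T_i\mapsto T_i(t\,\cdot)/t$, so we may take $\sum_j\|z_j\|^2=m$. By Arzelà–Ascoli, the admissible families of operators form a compact set under locally uniform convergence. We therefore only need to exclude equality in (9).

Equality and connectivity force $\|z_i\|=\|x_i\|=\|x_i'\|=1$ for all $i$. A functional norming $x_i$ then norms every $z_j$ with $w_{ij}>0$, including $z_i$. A functional norming $x_i'$ norms both $x_i$ and $T_i(x_i)$. Hence all the $x_i$ and $T_i(x_i)$ lie in one component of the contact graph.

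Let $y$ and $\phi$ be the vector and functional that anchor this component. Every functional norming $x_i$ equals one at $y$. The one-sided derivative of the norm at $x_i$ in the direction $-y$ is therefore $-1$. As $t\downarrow0$,

$$\phi(T_i(ty))\ge\phi(T_i(x_i))-\|x_i-ty\|=t-o(t).$$

Averaging over $i$ contradicts $\|\bar T(ty)\|\le\beta t$.

(ii) Some component lacks one of its two anchors. By compactness, it contains finitely many functionals with no common neighbor, or finitely many vectors with no common neighbor. Take a finite walk through these vertices, and list its edges in order as $(u_j,\ell_j)$, $j=1,\dots,m$. Define the norm-one projections $T_j(x)=\ell_j(x)u_j$.

Suppose $\|\bar T\|=1$. Then some unit $y$ and unit $\phi$ satisfy $\ell_j(y)\phi(u_j)=1$ for all $j$, so $\ell_j(y)=\phi(u_j)\in\{\pm1\}$. Consecutive edges share a vertex, so the sign does not depend on $j$, and we may take it positive. This contradicts the choice of vertices. Hence $\|\bar T\|<1$.

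Place the agents in order on a path. For $|i-j|\le1$, either $u_i=u_j$ or $\ell_i=\ell_j$, so $\ell_j(u_i)=1$. Start from $x_j^0=\sum_iw_{ji}u_i$. Then $\|x_j^0\|=1$ and $T_j(x_j^0)=u_j$.

Since $S_j=qI+aT_j$, the first round moves each agent by at most $2q$. By nonexpansiveness, so does every later round. Thus $E_k\ge1-2kq$. ∎

### A.6 Proof of Theorem 4

Implicit constants depend only on $p$. Let $\Phi(x)=\|x\|_p^p$, and let $D(u,v)=\Phi(u)-\Phi(v)-\langle\nabla\Phi(v),u-v\rangle$. Let $\psi(t)=\operatorname{sign}(t)|t|^{p/2}$ act coordinatewise. For scalars,

$$D(u,v)\asymp(\psi u-\psi v)^2\asymp(u-v)^2(|u|+|v|)^{p-2}. \tag{10}$$

Indeed, all three expressions are homogeneous of degree $p$ and are continuous and positive off the diagonal. Away from the origin, they vanish on the diagonal to exactly second order. Summing over coordinates gives $D(u,v)\asymp\|\psi u-\psi v\|_2^2$ for vectors.

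Let $Z$ be the configuration before a gossip step, let $X=WZ$, and let $Z'$ be the configuration before the next gossip step. Write $\Phi(X)=\frac1m\sum_i\Phi(x_i)$. Define $y$ and $\mathcal V$ by

$$\psi y=\frac1m\sum_i\psi x_i,\qquad\mathcal V=\frac1m\sum_i\|\psi x_i-\psi y\|_2^2.$$

Then $\Phi(X)=\Phi(y)+\mathcal V$.

*Gossip.* We have

$$\Phi(Z)-\Phi(X)=\frac1m\sum_{i,j}w_{ij}D(z_j,x_i)\gtrsim\frac1m\sum_{i,j}w_{ij}\|\psi z_j-\psi x_i\|_2^2\ge(1-\rho^2)\mathcal V. \tag{11}$$

The last step follows by minimizing over each $\psi z_j$.

*Local steps.* Apply Lemma 1 to the first $n=\min\{H,\lfloor1/\alpha\rfloor\}$ steps, and let $a,b,U_i$ now refer to these steps. Then $\frac14\min\{1,\alpha H\}\le a\le\frac34$ and $b/a\ge\frac14$. Put $u_i=U_i(x_i)$ and $x_i'=(1-a)x_i+au_i$. We have the identity

$$\Phi(x_i)-\Phi(x_i')=a\big[\Phi(x_i)-\Phi(u_i)\big]+aD(u_i,x_i')+(1-a)D(x_i,x_i').$$

Since $u_i-x_i'=(1-a)(u_i-x_i)$, (10) gives $D(u_i,x_i')\asymp D(u_i,x_i)$. The remaining local steps do not increase $\Phi$. Hence

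$$\Phi(X)-\Phi(Z')\gtrsim a\mathcal L,\qquad\mathcal L:=\frac1m\sum_i\big[\Phi(x_i)-\Phi(u_i)+\|\psi u_i-\psi x_i\|_2^2\big]. \tag{12}$$

*Contraction.* Let $g=\nabla\Phi(y)$. For all $w,w'$,

$$\langle g,w-w'\rangle\le\Phi(w)-\Phi(w')+D(w',y).$$

Apply this first with $w=2(u_i-U_i(y/2))$ and $w'=2x_i-y$, where nonexpansiveness gives $\Phi(w)\le\Phi(w')$. Apply it again with $w=x_i$ and $w'=u_i$. Adding the first inequality to twice the second gives

$$\langle g,y-2U_i(y/2)\rangle\le D(2x_i-y,y)+2\big[\Phi(x_i)-\Phi(u_i)\big]+2D(u_i,y).$$

By Lemma 1, the average of the left side is at least $p\kappa\Phi(y)/4$. By (10), $D(2x_i-y,y)\asymp D(x_i,y)$, and the average of the right side is $O(\mathcal V+\mathcal L)$. Therefore $\kappa\Phi(X)\lesssim\mathcal V+\mathcal L$.

Combining this with (11) and (12),

$$\Phi(Z)-\Phi(Z')\gtrsim\kappa\min\{\alpha H,1-\rho\}\,\Phi(Z').$$

Iterating proves the theorem, since neither phase of a round increases $\Phi$. ∎

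## B Heterogeneous and Sampled Operators

We prove Corollary 2. Write $K=K_{\|\cdot\|}$. The centered maps $T_i-T_i(0)$ satisfy Assumption 1. Replacing $T_i$ by its centered version changes a local step by at most $\alpha\Delta$. By nonexpansiveness,

$$E_{k+K}\le\tfrac12E_k+\alpha HK\Delta,\qquad E_{k+l}\le E_k+\alpha HK\Delta\quad(0\le l\le K). \tag{13}$$

The first claim follows.

For the sampled algorithm, let $L,B$ be the constants of [1, Assumption 1]. Below, $C$ depends only on $L$ and $\alpha H$. In a round started at $x$, every local iterate has norm at most $C(\|x\|+B)$.

Cut the round into blocks of $n=\lceil\sqrt H\rceil$ steps. Over a full block, sampled and mean iterations started from the same point differ by at most

$$C\alpha n\big(\|\hat\mu-\mu_i\|_1+\alpha n\big)(\|x\|+B).$$

Here $\hat\mu$ is the empirical law of the block's samples and $\mu_i$ is the stationary law. The bound follows by freezing the argument of the operators at the start of the block. A final incomplete block contributes at most $C\alpha n(\|x\|+B)$.

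Mean steps are nonexpansive, so these errors add. As $H\to\infty$, we have $\alpha n\to0$ and $\mathbb E\|\hat\mu-\mu_i\|_1\to0$, uniformly in the chain's starting state. Sampling therefore perturbs a round by $o(1)(E_k+B)$ in conditional expectation.

By Theorem 1, $K$ stays bounded in this limit. So (13) holds in expectation with the additional term $o(1)(\mathbb E[E_k]+B)$, which proves the second claim. ∎

## C Details of the Examples

### C.1 Proof of Proposition 1

The bound on $\mu$ follows from $e^{\alpha H}\le1/q\le\cosh\mu\le\min\{e^\mu,e^{\mu^2/2}\}$.

Let $\tau$ be the time at which the walk with kernel $W$, started at $j\le n$, first reaches $2n+1$. The function $\varphi(i)=\cosh(\mu(i-\frac12))$ satisfies $qW\varphi=\varphi$ on $\{1,\dots,m-1\}$. Optional stopping gives

$$\mathbb E\,q^{\tau-1}=\frac{\varphi(j)}{q\,\varphi(2n+1)}\le2e^{-\mu n}=:\epsilon.$$

(i) Start from $x_j^0=u_j$. All iterates are nonnegative with norm at most one, and $U_j=P_j$. Only agents in the right half start with or produce a second coordinate. By (6), the second coordinate of an agent $j\le n$ is at most

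$$\sum_{s\ge1}c_s\Pr(\tau\le s)=\mathbb E\,q^{\tau-1}\le\epsilon.$$

Its local phase $qI+aP_j$ therefore reduces its norm by at most $a\epsilon$. The last quarter is symmetric, and the middle quarters lose nothing. Gossip does not reduce the smallest norm of nonnegative vectors. Hence

$$\|x_j^k\|_1\ge1-ka\epsilon. \tag{14}$$

All maps are monotone and $(1,1)\ge u_j$ coordinatewise, so (14) also holds from $(1,1)$.

(ii) By Theorem 1 the linear part is stable, so the affine iteration has a limit that does not depend on the start. Since $P_ju_j=u_j$, each local phase adds $\alpha Hu_j$. The limit is thus $\alpha H\sum_{k\ge1}X^k$, where $X^k$ is the trajectory in (14) started from $(u_j)_j$.

The claim is trivial if $\epsilon>1$. Otherwise, using $\alpha H\ge a$, each agent's limit has norm at least

$$a\sum_{k\ge1}(1-ka\epsilon)_+\ge\frac1{2\epsilon}-\frac12.$$

Subtracting $\|x^\star\|_1=4$ completes the proof. ∎

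### C.2 Antipodal networks

A lazy step on $\mathbb Z_n$ stays put with probability $\frac12$ and moves by $\pm1$ with probability $\frac14$ each. It preserves the class of distributions that are nonincreasing functions of the distance from $0$. So $\lfloor n/2\rfloor$ is a least likely position at all times.

The lazy walk on $\mathbb Z_n^D$ chooses a uniform coordinate and makes such a step. Given the chosen coordinates, its law is a product, so $(\lfloor n/2\rfloor,\dots,\lfloor n/2\rfloor)$ is always a least likely displacement. This covers cycles, tori and hypercubes ($n=2$).

For (5), put $\nu=2\operatorname{artanh}\sqrt a$, so that $q\cosh^2(\nu/2)=1$. On an even cycle, the row of $(I-qW)^{-1}$ indexed by $0$ equals $A\cosh(\nu(j-m/2))$ for $0\le j<m$ and some constant $A$. Its sum is

$$A\sinh(\nu m/2)\coth(\nu/2)=\frac1a.$$

Since $G=\frac aq\big((I-qW)^{-1}-I\big)$, we get $\omega=mG_{0,m/2}=maA/q$, which is (5). ∎
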